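# A Tight Convex Relaxation for Learning Graph ARMA Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a graph ARMA model to a joint time-vertex power spectral density (JPSD) leads to a nonconvex quartic problem. The semidefinite relaxation in current use has no recovery guarantee, and its error has been observed to level off above zero. We ask whether the problem has a convex relaxation that loses nothing, and show that it does. On an exact JPSD, the degree-four moment relaxation is tight at the true model if and only if the JPSD identifies that model. No minimum-phase assumption is needed. For almost every model whose filters depend on the graph, the relaxation stays tight under small errors in the spectrum and returns a certified global minimizer. One realization on a large enough graph suffices. We also show why the existing relaxation can fail, and that the graph is essential: for classical moving averages, the convex hull of the lifted exact fits has no semidefinite description of polynomial size.

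## I. Introduction

Measurements collected over a network are correlated both across nodes and over time. Graph ARMA processes describe these correlations with a few polynomial filter coefficients, from which one can compute the covariances needed for interpolation and forecasting. Learning the coefficients is difficult because the spectrum depends on them nonlinearly.

Güneyi, Yaldız, Canbolat and Vural [1] fit the model to an initial estimate of the JPSD. They clear the denominator to obtain a quartic objective, lift the two coefficient vectors to positive semidefinite matrices, and replace the rank constraints by trace penalties. The resulting method, JS-ARMA, performs well on real data. Their theory, however, concerns a nonconvex estimator. In their synthetic experiments at larger orders, the error of JS-ARMA tends to a nonzero limit, which they tentatively attribute to the relaxations. This raises a question: *is a loss of accuracy the unavoidable price of making the problem convex?*

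In this paper, we show that it is not. Lifting the fourth-order products of the coefficients gives a semidefinite program that is tight for every identifiable model, whatever its orders. For generic models it remains exactly tight under small noise. The reason is that a graph ARMA spectrum is a ratio of polynomials in two variables, whose zeros form curves. Along such a curve, a product of two analytic functions vanishes only if one factor does. We show that fourth-order moments already enforce this implication.

Section II reviews earlier work and Section III describes the model. Section IV examines the existing relaxation and presents the new one. Section V contains the main results, Section VI treats classical moving averages, and Section VII concludes. Proofs are in the appendices.

## II. Related Work

Stationary graph processes and their time-vertex extensions are developed in [2]–[4]. Marques et al. [2] relate parametric spectrum estimation on graphs to phase retrieval, and use relaxations or sign restrictions to make it tractable. Recent work on simplicial complexes takes the same approach [5]. We know of no earlier tightness theorem for graph ARMA spectra of general orders.

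In one variable, Fourier magnitudes can be fitted exactly by semidefinite programming, and the minimum-phase factor can be selected [6]. Guarantees for PhaseLift rely on randomized measurements or masks [7], [8], which are unavailable here. In two variables, irreducibility is known to imply uniqueness [9], [10]. The factor can then be found by combinatorial search [11] or by approximate polynomial factorization [12]. These algebraic methods do not certify a global least-squares fit to noisy data.

We use four existing tools. The relaxation is the general construction of Lasserre [13] and Parrilo [14]. Lemma 1 adapts Johnston's argument on partial transposes of quantum states [15]. The passage from exact to noisy data follows the strategy of Cifuentes et al. [16]; the work lies in proving the required nondegeneracy, since our problem has several minimizers and is not strictly convex. Section VI is a reduction to the lower bound of Lee, Raghavendra and Steurer [17].

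## III. Brief Overview of Graph ARMA Spectra

We identify a polynomial with its coefficient vector and use the Euclidean norm. Bidegrees refer to $(\lambda,z)$, and irreducibility is over $\mathbb R$. For a real polynomial $c(\lambda,z)$, put
$$c^\vee(\lambda,z)=c(\lambda,1/z),\qquad S(c)=c\,c^\vee .$$
For real $\lambda$ and $z=e^{-j\omega}$, we have $S(c)=|c|^2$, a polynomial in $\lambda$ and $\cos\omega$. If $z\nmid g$, the reversal of $g$ is $g^\flat=z^{\deg_z g}g^\vee$. We call $g$ *self-reciprocal* if $g^\flat=\pm g$.

### A. The Model

Let $\mathbf L$ be a graph Laplacian with eigenvalues $\lambda_1,\dots,\lambda_N$. A graph ARMA process satisfies $a(\mathbf L,z)\mathbf x=b(\mathbf L,z)\mathbf w$, where $z$ is the unit delay, $\mathbf w$ is white noise, and
$$a=1+\sum_{p=1}^P\sum_{k=0}^K a_{pk}\lambda^kz^p,\qquad b=\sum_{q=0}^Q\sum_{m=0}^M b_{qm}\lambda^mz^q .$$
We set $K=0$ if $P=0$. The parameter $\zeta=(a,b)$ has $d=P(K+1)+(Q+1)(M+1)$ free entries. Its JPSD is $h_\zeta=S(b)/S(a)$, evaluated on the *grid* of points $(\lambda_n,e^{-j\omega_\tau})$, where $\omega_\tau=2\pi(\tau-1)/T$ and $1\le\tau\le T$.

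### B. The Fitting Problem

Given an estimate $\tilde h$ and weights $\mu>0$ on the grid, the quartic objective of [1] is
$$F_{\tilde h}(\zeta)=\sum_{\rm grid}\mu\,\big(S(b)-\tilde h\,S(a)\big)^2. \tag{1}$$
Let $Jb=z^Qb^\vee$ be the time reversal of $b$. Since $S(-b)=S(Jb)=S(b)$, no spectrum can distinguish between the members of
$$[\zeta]=\{(a,\pm b),\ (a,\pm Jb)\}.$$
A model $\zeta$ is *identifiable* if these are the only parameters giving the same rational function $S(b)/S(a)$.

## IV. Proposed Relaxation

### A. Limitations of the Existing Relaxation

Extend $S$ linearly to symmetric matrices by $S(bb^\intercal)=S(b)$. JS-ARMA minimizes
$$\sum_{\rm grid}\mu\,\big(S(\mathbf B)-\tilde hS(\mathbf A)\big)^2+\mu_A\operatorname{tr}\mathbf A+\mu_B\operatorname{tr}\mathbf B \tag{2}$$
over $\mathbf A,\mathbf B\succeq0$, with a linear normalization of $\mathbf A$ and $\mu_A,\mu_B>0$. It then extracts rank-one factors.

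**Proposition 1.** *The following hold for all data and weights.*

*(i) If $(\mathbf A,\mathbf B)$ minimizes (2), so does $(\mathbf A,J\mathbf BJ)$. Suppose $\mathbf B=J\mathbf BJ$, as must happen when the optimal $\mathbf B$ is unique. If its largest eigenvalue is simple, the leading eigenvector satisfies $Jb=\pm b$. For odd $Q$, this $b$ vanishes at $\omega=0$ for all $\lambda$, or at $\omega=\pi$ for all $\lambda$.*

*(ii) For even $M\ge4$ and any $Q\ge2$, there is a nonempty open set of filters $b$ such that no convex combination of $bb^\intercal$ and $Jbb^\intercal J$ is an optimal $\mathbf B$.*

The proof is in Appendix A. By (i), a solver that respects the symmetry returns a linear-phase MA filter, however much data it is given. The two synthetic models whose coefficients are printed in [1] have $b=(0.5,0.5)$ and $b=(1,1)$, and both have linear phase. By (ii), breaking the symmetry does not repair the relaxation.

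### B. Lifting to Fourth-Order Moments

Replace the constant term $1$ of $a$ by a variable $t$, and put $\xi=(t,\zeta)\in\mathbb R^{d+1}$. Then (1) becomes a quartic form in $\xi$. A linear functional $\mathcal E$ on quartic forms is *positive* if $\mathcal E[q^2]\ge0$ for every quadratic form $q$. For a quartic form $F$, consider
$$\min_{\mathcal E}\ \mathcal E[F]\quad\text{subject to}\quad \mathcal E\text{ positive},\quad \mathcal E[t^4]=1. \tag{3}$$
Evaluation at any point $(1,\zeta)$ is feasible. We say that (3) is *tight at $\zeta^\star$* if its minimizers are exactly the convex combinations of evaluations at $[\zeta^\star]$. In that case $[\zeta^\star]$ is the set of global minimizers of $F(1,\cdot)$.

**Algorithm 1.**

1. Solve (3), and set $\hat a=\mathcal E[t^3a]$.
2. With $b_\pm=(b\pm Jb)/2$, form $\mathbf B_\pm=\mathcal E[t^2b_\pm b_\pm^\intercal]$.
3. Compute best rank-one approximations $\hat b_\pm\hat b_\pm^\intercal$ of $\mathbf B_\pm$.
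4. Return $\hat\zeta=(\hat a,\hat b_++\hat b_-)$.

If (3) is tight at $\zeta^\star$, then $\hat a=a^\star$ and $\mathbf B_\pm=b^\star_\pm (b^\star_\pm)^\intercal$. The sign choices in Step 3 give precisely the members of $[\zeta^\star]$. The user can certify global optimality by checking that $F(1,\hat\zeta)$ equals the value of (3).

### C. Complexity

Problem (3) has one semidefinite constraint of size $\binom{d+2}{2}$, compared with size $O(d)$ in (2). This size does not depend on $N$ or $T$. For fixed orders, assembling the objective from $\tilde h$ takes $O(NT)$ operations. There are no penalty parameters to tune.

## V. Tightness and Sample Complexity Analysis

Let $\zeta^0=(a^0,b^0)$ be the true model, and write $\alpha=S(a^0)$, $\beta=S(b^0)$ and $h=\beta/\alpha$. We make two assumptions throughout this section.

**Assumption 1.** The bidegrees of $a^0$ and $b^0$ are exactly $(K,P)$ and $(M,Q)$. Moreover $z\nmid b^0$, and $a^0$ has no zero on the grid.

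**Assumption 2.** The graph has more than $2K+2M$ distinct eigenvalues, and $T>2P+2Q$.

Let $\mathcal P$ be the space of polynomials of degree at most $2K+2M$ in $\lambda$ and at most $P+Q$ in $\cos\omega$. By Assumption 2, its members are determined by their grid values. The noiseless residual in (1) is $\phi/\alpha$, where
$$\phi=\alpha S(b)-\beta S(a)\in\mathcal P .$$
The coefficients of $\phi$ are quadratic forms in $\xi$, and $F_h=\phi^\intercal\mathbf W\phi$ for some $\mathbf W\succ0$.

Our analysis rests on the following inequality.

**Lemma 1.** *Let $(\varphi_i)$ and $(\psi_k)$ be two finite, linearly independent families of holomorphic functions on a disc. There are points $s_1,\dots,s_r$ and a constant $C$ such that, for every positive $\mathcal E$ and all complex-valued linear forms $u_i,v_k$ in $\xi$,*
$$\sum_{i,k}\mathcal E\big[|u_iv_k|^2\big]\le C\sum_{l=1}^r\mathcal E\Big[\Big|\sum_iu_i\varphi_i(s_l)\Big|^2\,\Big|\sum_kv_k\psi_k(s_l)\Big|^2\Big].$$

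Lemma 1 is proved in Appendix B. It lets us carry out unique factorization inside the relaxation, which gives our first main result.

**Theorem 1.** *Problem (3) with $F=F_h$ is tight at $\zeta^0$ if and only if $\zeta^0$ is identifiable.*

The proof is in Appendix C. Thus Algorithm 1 recovers every model that can be recovered from its spectrum at all. This includes identifiable models with repeated factors, with spectral zeros, or with a noninvertible MA part.

To treat noise, call $\zeta^0$ *regular* if:

- $\alpha$ and $\beta$ are coprime in $\mathbb R[\lambda,z,z^{-1}]$;
- either $P=0$, or $a^0$ is irreducible and its coefficient of $z^P$ depends on $\lambda$;
- either $Q=0$, or $b^0$ is irreducible and $Jb^0\ne\pm b^0$.

Almost every model is regular, provided that $K\ge1$ when $P\ge1$, and $M\ge1$ when $Q\ge2$. Indeed, the reducible polynomials of a given bidegree lie in an algebraic set. For positive degrees this set is proper, because $1+(\lambda^K-1)z^P$ and $1+(\lambda^M-2)z^Q$ are irreducible over $\mathbb C$ by Eisenstein's criterion. The other conditions also exclude only proper algebraic sets.

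**Theorem 2.** *Let $\zeta^0$ be regular, and let $F^0=\phi^\intercal\mathbf W\phi$ with $\kappa^{-1}\mathbf I\preceq\mathbf W\preceq\kappa\mathbf I$. There are $\varepsilon,C>0$, depending only on $\zeta^0$ and $\kappa$, with the following property. If a quartic form $F$ is invariant under $b\mapsto-b$ and $b\mapsto Jb$, and $\|F-F^0\|\le\varepsilon$, then (3) is tight at a point $\zeta^\star$ satisfying*
$$\|\zeta^\star-\zeta^0\|\le C\|F-F^0\|.$$
*In particular, for every $\tilde h$ in a neighborhood of $h$, Algorithm 1 returns an exact global minimizer of (1), at distance $O(\|\tilde h-h\|)$ from $[\zeta^0]$.*

The proof is in Appendix D. The relaxation gap is therefore zero on an open set of spectra containing almost all of the spectrum manifold. The statement is deterministic, so it applies to any sufficiently accurate initial estimate, including one formed from incomplete realizations.

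We next use the sampling model of [1]. There are $L$ independent, complete, zero-mean Gaussian realizations, whose covariance is diagonal in the joint Fourier basis with eigenvalues $h$. The estimate $\tilde h$ is the average of their squared joint Fourier magnitudes. For small $L$ its entries are noisy, so we average the residual before squaring it, as in instrumental-variable methods. Equip grid functions with the inner product $\langle f,g\rangle=\frac1{NT}\sum fg$ and its norm $\|\cdot\|_{\rm g}$. Let $\Pi$ be the orthogonal projection onto $\mathcal P$, and put
$$F^\Pi_{\tilde h}=\big\|\Pi\big(S(b)-\tilde hS(a)\big)\big\|_{\rm g}^2. \tag{4}$$

**Theorem 3.** *Let $\zeta^0$ be regular and $\sigma>0$. Suppose that all $\lambda_n\in[0,2]$, that $\alpha\ge\sigma$ on the grid, and that*
$$\Big(\tfrac1N\textstyle\sum_n\lambda_n^{i+k}\Big)_{0\le i,k\le 2K+2M}\succeq\sigma\mathbf I .$$
*There is a constant $C=C(\zeta^0,\sigma)$ such that the following holds with probability at least $1-\delta$ whenever $NTL\delta\ge C$. Problem (3) with objective (4) is tight at a point $\zeta^\star$, and*
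$$\|\zeta^\star-\zeta^0\|+\max_{\rm grid}|h_{\zeta^\star}-h|\le\frac{C}{\sqrt{NTL\delta}} .$$

The proof is in Appendix E. The rate is the usual parametric one. What the theorem adds is that a single convex program attains it with no relaxation gap, even for $L=1$. For comparison, the parameter bound in [1] is of order $NT/\sqrt{L\delta}$ at fixed orders and concerns a nonconvex estimator.

## VI. Comparison with Classical Moving Averages

When $P=K=M=0$, the model ignores the graph and is usually not identifiable. Its minimum-phase factor is easy to compute [6]. One might still expect every minimizer of (3) to be a mixture of exact fits. This fails for every relaxation of polynomial size. A *semidefinite lift of size $r$* expresses a set as a linear image of an affine section of the cone of $r\times r$ positive semidefinite matrices.

**Theorem 4.** *There is a constant $c>0$ such that, for every sufficiently large even $Q$, some polynomial $b^0(z)$ of degree $Q$ has the following property. Every semidefinite lift of*
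$$\operatorname{conv}\{bb^\intercal:\ \deg b\le Q,\ S(b)=S(b^0)\}$$
*has size at least $2^{cQ^{2/13}}$.*

The proof is in Appendix F. The tightness in Section V is thus a benefit of the dependence on the graph frequency, which ties the temporal roots together.

## VII. Conclusion

Graph ARMA spectra can be fitted by convex programming without a relaxation error. Fourth-order moments suffice for all identifiable models, and for generic models under small noise. Our results concern the quartic objectives (1) and (4) with known orders. The constant in Lemma 1 comes from compactness, so we have no explicit estimate of how the tolerated noise depends on the orders. Such an estimate, and a numerical comparison with JS-ARMA, remain to be obtained.

## Appendix A: Proof of Proposition 1

(i) The matrix $J$ is a symmetric permutation matrix, and $\mathbf B\mapsto J\mathbf BJ$ preserves $S(\mathbf B)$ and the trace. If $\mathbf B$ commutes with $J$, an eigenvector for a simple eigenvalue is also an eigenvector of $J$. If $Jb=-b$, then $b(\lambda,1)=0$. If $Jb=b$ and $Q$ is odd, then $b(\lambda,-1)=0$.

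(ii) Let $p=1+\lambda^2$. The identity
$$S(p^{M/2})=\frac1{Q+1}\sum_{m=0}^M\sum_{q=0}^Q\binom Mm S(\lambda^mz^q)$$
shows that $S(p^{M/2})$ is the image of a positive definite matrix. A linear map is open onto its range, so the same holds for $S(b)$ whenever $b$ is near $p^{M/2}$.

For small $\eta>0$, put $g=p+\eta z$, $b_1=p^{M/2-2}g^2$ and $b_2=p^{M/2-2}gg^\flat$. Then $S(b_1)=S(b_2)=S(\mathbf B_0)$ for some $\mathbf B_0\succ0$. On the torus $|\lambda|=|z|=1$ we have $|g|^2-|g^\vee|^2=4\eta\operatorname{Im}p\operatorname{Im}z$. Parseval's identity and the symmetry $z\mapsto1/z$ give
$$\|b_1\|^2-\|b_2\|^2=\frac12\int|p|^{M-4}\big(|g|^2-|g^\vee|^2\big)^2>0 .$$
Hence, for small $\theta>0$, the matrix $(1-\theta)b_2b_2^\intercal+\theta\mathbf B_0$ is positive definite, has image $S(b_1)$, and has trace below $\|b_1\|^2$.

By openness, every $b$ near $b_1$ admits a matrix $\mathbf B\succ0$ with $S(\mathbf B)=S(b)$ and $\operatorname{tr}\mathbf B<\|b\|^2$. All convex combinations of $bb^\intercal$ and $Jbb^\intercal J$ have image $S(b)$ and trace $\|b\|^2$, so none is optimal. ∎

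## Appendix B: Proof of Lemma 1 and Auxiliary Lemmas

*Proof of Lemma 1.* After changes of basis, we may assume that the $\varphi_i$ have strictly increasing vanishing orders $m_i$ at the center of the disc, with leading coefficients $1$. Likewise the $\psi_k$ have strictly increasing orders $n_k$ and leading coefficients $1$. Choose points $s_l$ whose values determine every function in the span of the products $\varphi_i\psi_k$.

Extend $\mathcal E$ complex-linearly and define
$$\Gamma_{ik,i'k'}=\mathcal E\big[u_iv_k\overline{u_{i'}v_{k'}}\big],\qquad \Gamma'_{ik,i'k'}=\Gamma_{ik',i'k}.$$
Both matrices are positive semidefinite, being the Gram matrices of the forms $u_iv_k$ and $u_i\bar v_k$. The left side of the inequality is $\operatorname{tr}\Gamma$. The sum on the right is a nonnegative linear function of $\Gamma$. The set of matrices with $\Gamma,\Gamma'\succeq0$ and $\operatorname{tr}\Gamma=1$ is compact, so it suffices to show that this function has no zero there.

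Suppose that it vanishes at $\Gamma$, and write $\Gamma$ as the Gram matrix of vectors $\mathbf e_{ik}$. Then $\sum\varphi_i\psi_k\mathbf e_{ik}=0$ on the whole disc. Let $\nu$ be the least value of $m_i+n_k$ with $\mathbf e_{ik}\ne0$. The Taylor coefficient of order $\nu$ gives
$$\sum_{m_i+n_k=\nu}\mathbf e_{ik}=0 .$$
Take two pairs $(i,k)$ and $(i',k')$ in this sum with $i<i'$. Then $m_i+n_{k'}<\nu$, so $\Gamma'_{ik',ik'}=\|\mathbf e_{ik'}\|^2=0$. As $\Gamma'\succeq0$, that whole row vanishes, and so $\Gamma_{ik,i'k'}=\Gamma'_{ik',i'k}=0$. The vectors in the sum are therefore pairwise orthogonal. They must all be zero, contradicting the choice of $\nu$. ∎

For the next two lemmas, fix a family $\mathfrak C$ of positive functionals. Let $\mathcal D$ be the set of real quadratic forms $q$ for which there is a constant $C$ with
$$\mathcal E[q^2]\le C\,\mathcal E\big[\|\phi\|^2\big]\quad\text{for all }\mathcal E\in\mathfrak C .$$
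This is a linear space containing the coefficients of $\phi$. We write $\equiv$ for coefficientwise equality modulo $\mathcal D$.

**Lemma 2.** *If $\alpha$ and $\beta$ are coprime, there is a quadratic form $\rho$ with $S(a)\equiv\rho\alpha$ and $S(b)\equiv\rho\beta$.*

*Proof.* Apply a linear functional that vanishes on $\mathcal D$ to the coefficients of $S(a)$ and $S(b)$. This gives polynomials $A,B$ in $(\lambda,\cos\omega)$ with $\alpha B=\beta A$. By Assumption 1, their degrees do not exceed those of $\alpha,\beta$. Coprimality makes $(A,B)$ a scalar multiple of $(\alpha,\beta)$. The scalar depends linearly on the functional, which defines $\rho$ modulo $\mathcal D$. ∎

**Lemma 3.** *Let $c$ depend linearly on $\xi$ and take values in a finite-dimensional space $V$ of real polynomials. Let $g$ be irreducible with $z\nmid g$. Suppose $S(c)\equiv\rho f$, where $\rho$ is a quadratic form and $f$ is a Laurent polynomial divisible by $g$. Let $\ell,\ell'$ be linear functionals on $V$ that vanish on the multiples of $g$ and of $g^\flat$, respectively. Then $\ell(c)\ell'(c)\in\mathcal D$.*

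*Proof.* Choose a nonconstant holomorphic disc $\gamma$ in the complex curve $g=0$, avoiding $z=0$. Coprime polynomials have finitely many common zeros, so a real polynomial vanishes on $\gamma$ exactly when $g$ divides it. Thus the maps $p\mapsto p\circ\gamma$ and $p\mapsto p^\vee\circ\gamma$ on $V$ have as kernels the multiples of $g$ and of $g^\flat$.

Expand $c\circ\gamma=\sum u_i\varphi_i$ and $c^\vee\circ\gamma=\sum v_k\psi_k$ in linearly independent holomorphic functions. By the description of the kernels, $\ell(c)=\operatorname{Re}u$ and $\ell'(c)=\operatorname{Re}v$ for complex linear combinations $u$ of the $u_i$ and $v$ of the $v_k$. Since $|uv|^2-(\operatorname{Re}u\operatorname{Re}v)^2$ is a sum of squares,
$$\mathcal E\big[(\ell(c)\ell'(c))^2\big]\le C\sum_{i,k}\mathcal E\big[|u_iv_k|^2\big].$$
Finally, $(c\circ\gamma)(c^\vee\circ\gamma)=(S(c)-\rho f)\circ\gamma$. The real and imaginary parts of its value at any point lie in $\mathcal D$, so Lemma 1 completes the proof. ∎

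We also need coordinates adapted to $[\zeta^0]$. Write
$$(a,b)=(ta^0,\ xb^0+yJb^0)+\sum_iu_i\mathbf e_i, \tag{5}$$
where the $\mathbf e_i$ complete a basis, have $t=0$, and each lie in the $a$ block or the $b$ block. The points of $[\zeta^0]$ are $u=0$, $(t,x,y)=(1,\pm1,0),(1,0,\pm1)$. Let $q_1,q_2,\dots$ be a basis of
$$\mathcal I=\operatorname{span}\{xy,\ \ x^2+y^2-t^2,\ \ u_iv\ \ (v\text{ any linear form})\}.$$
If $Jb^0=\pm b^0$, all terms involving $y$ are omitted.

**Lemma 4.** *(i) A feasible $\mathcal E$ with $\mathcal E[q_i^2]=0$ for all $i$ is a convex combination of evaluations at $[\zeta^0]$.*

*(ii) A quartic form that vanishes with its gradient on $[\zeta^0]$ is a linear combination of the products $q_iq_k$.*

*Proof.* The conics $f_1=xy$ and $f_2=x^2+y^2-t^2$ meet transversally in the four points. By Max Noether's theorem, every form in $(t,x,y)$ that vanishes at these points lies in the ideal $(f_1,f_2)$.

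(i) By Cauchy–Schwarz, $\mathcal E$ annihilates every product of a member of $\mathcal I$ with a quadratic form. It therefore annihilates every quartic vanishing at the four points, and so is a linear combination of the four evaluations. Testing on the squares of $x(t\pm x)$ and $y(t\pm y)$ shows that the weights are nonnegative. Testing on $t^4$ shows that they sum to one.

(ii) Split the quartic by its degree in $u$. Terms of degree at least two are products of two members of $\mathcal I$. The coefficient of $u_i$ in the linear part is a cubic vanishing at the four points, hence lies in $(f_1,f_2)$, which handles that part. The remaining part equals $f_1r_1+f_2r_2$ with $r_1,r_2$ quadratic. The gradients of $f_1,f_2$ are independent at each point, so $r_1,r_2$ vanish at all four. They therefore lie in $\operatorname{span}\{f_1,f_2\}$.

When $y$ is absent, the same arguments apply with the single generator $x^2-t^2$. ∎

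## Appendix C: Proof of Theorem 1

If (3) is tight at $\zeta^0$, the zeros of $F_h(1,\cdot)$ are exactly $[\zeta^0]$, so $\zeta^0$ is identifiable. Conversely, assume identifiability. Normalize every factor $g$ of $a^0$ by $g(\lambda,0)=1$.

*Step 1: three consequences of identifiability.*

(a) The polynomials $\alpha$ and $\beta$ are coprime. Otherwise $a^0$ has an irreducible factor $g$ such that $g$ or $g^\flat$ divides $b^0$. Cancelling these factors gives the same spectrum with a different $a$.

(b) Counted with multiplicity, at most one irreducible factor of $b^0$ is not self-reciprocal. Reversing two such factors independently would give at least three pairwise nonproportional filters with the same $S(b)$.

(c) If an irreducible factor $g$ of $a^0$ is not self-reciprocal, then $g^\flat(\lambda,0)$ is nonconstant. If it were a constant $k$, necessarily nonzero, then $(a^0g^\flat/(kg),\,b^0/k)$ would have the same spectrum and a different $a$.

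*Step 2: null forms.* The minimum of (3) is zero, and evaluations at $[\zeta^0]$ attain it. Let $\mathcal E$ be any minimizer and take $\mathfrak C=\{\mathcal E\}$. Since $\mathbf W\succ0$, we have $\mathcal E[\|\phi\|^2]=0$. Thus $\mathcal D=\{q:\mathcal E[q^2]=0\}$, and $\mathcal E[qq']=0$ whenever $q\in\mathcal D$. Let $\rho$ be given by Lemma 2.

Call a real linear form $u$ *null* if $uv\in\mathcal D$ for all linear forms $v$. It suffices that $u^2\in\mathcal D$, since then $\mathcal E[u^2v^2]=0$. Write $c\sim c'$ if the coefficients of $c-c'$ are null. This implies $S(c)\equiv S(c')$.

*Step 3: the MA part.* For a divisor $e$ of $b^0$, let $V_e$ be the space of polynomials whose bidegree is at most that of $e$. Suppose that $b\sim(b^0/e)c$, where $c\in V_e$ is linear in $\xi$. This holds initially with $e=b^0$. Cancelling the fixed nonzero factor $S(b^0/e)$ gives $S(c)\equiv\rho S(e)$.

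Let $g$ be a self-reciprocal irreducible factor of $e$. Lemma 3 with $\ell'=\ell$ shows that $\ell(c)$ is null for every $\ell$ vanishing on the multiples of $g$. Hence $c\sim gc_1$ with $c_1\in V_{e/g}$, and we may replace $e$ by $e/g$.

By (b), repeating this leaves $e$ either constant, or irreducible and not self-reciprocal. In the second case, complete $e,e^\flat$ to a basis of $V_e$. The only multiples of $e$ or $e^\flat$ in $V_e$ are scalar multiples. Lemma 3 shows that all coordinates of $c$ beyond the first two are null, and that the product of the first two lies in $\mathcal D$. Note also that $(b^0/e)e^\flat=\pm Jb^0$. In the coordinates (5), we obtain
$$b\sim xb^0+yJb^0,\qquad xy\in\mathcal D,\qquad\rho\equiv x^2+y^2. \tag{6}$$
In the first case, (6) holds with $y$ omitted.

*Step 4: the AR part.* We show that $a\sim ta^0$, which is trivial if $P=0$. For $P\ge1$, the coefficient of $z^P$ in $S(a)\equiv\rho\alpha$ reads
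$$t\sum_ka_{Pk}\lambda^k\equiv\rho\sum_ka^0_{Pk}\lambda^k .$$
Hence $\rho\equiv tv$ for some linear form $v$.

For a divisor $e$ of $a^0$, let $V_e^1$ consist of those $p\in V_e$ for which $p(\lambda,0)$ is constant. Suppose $a\sim(a^0/e)c$ with $c\in V_e^1$, as holds for $e=a^0$. Then $c(\lambda,0)\sim t$ and $S(c)\equiv\rho S(e)$. Let $g$ be an irreducible factor of $e$, let $\ell$ vanish on its multiples in $V_e^1$, and put $u=\ell(c)$. We claim that $u$ is null.

If $g$ is self-reciprocal, this follows as in Step 3. Otherwise, by (c), the functional $p\mapsto p(\lambda,0)$ vanishes on the multiples of $g^\flat$ in $V_e^1$. Lemma 3 then gives $tu\in\mathcal D$. The form
$$R=\int_0^1\!\!\int_0^{2\pi}|c(\lambda,e^{j\omega})|^2\,d\omega\,d\lambda$$
is positive definite in the coefficients of $c$, so $CR-u^2$ is a sum of squares of linear forms for some $C$. Modulo $\mathcal D$, the form $R$ is a scalar multiple of $\rho\equiv tv$. Therefore
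$$\mathcal E[u^4]\le C\,\mathcal E[u^2R]=C'\,\mathcal E[(tu)(vu)]=0,$$
which proves the claim.

Thus $c\sim gc_1$ with $c_1\in V^1_{e/g}$. Removing all factors in turn gives $a\sim ta^0$ and $\rho\equiv t^2$. Together with (6), this shows that $\mathcal I\subseteq\mathcal D$. Lemma 4(i) finishes the proof. ∎

## Appendix D: Proof of Theorem 2

*Step 1: a uniform inequality.* Now let $\mathfrak C$ consist of all positive functionals, and take $\rho$ from Lemma 2. We again show that $\mathcal I\subseteq\mathcal D$.

If $P\ge1$, apply Lemma 3 with $c=a$, $g=a^0$ and $V=V^1_{a^0}$. By regularity, the only multiple of $g^\flat$ in $V$ is zero. Hence, for $u_i$ in the $a$ block, the product of $u_i$ with any linear form in $a$ lies in $\mathcal D$. It follows that $\rho\equiv t^2$, which also holds if $P=0$.

If $Q\ge1$, apply Lemma 3 with $c=b$ and $g=b^0$. For $u_i,u_k$ in the $b$ block, it gives $xy,\,u_ix,\,u_iy,\,u_iu_k\in\mathcal D$. Hence $\rho\equiv x^2+y^2$.

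If $Q=0$, choose a real $\lambda_0$ with $b^0(\lambda_0)\ne0$, and choose the coordinates (5) so that $x=b(\lambda_0)/b^0(\lambda_0)$. Evaluating $b^2\equiv\rho(b^0)^2$ at $\lambda_0$ gives $\rho\equiv x^2$, and so $(b-xb^0)(b+xb^0)\equiv0$. The coefficients of the first factor span the $u_i$ of the $b$ block. Those of the second span all linear forms in $b$. Lemma 1, applied to monomials, gives $u_ix,\,u_iu_k\in\mathcal D$.

In every case, $f_2=x^2+y^2-t^2$ and all the $u_i^2$ lie in $\mathcal D$. It remains to treat products across the two blocks. We have $2\mathcal E[u_i^2u_k^2]\le\mathcal E[u_i^4+u_k^4]$, so every $u_iu_k$ lies in $\mathcal D$. Also
$$\big|\mathcal E[(u_ix)^2+(u_iy)^2-(u_it)^2]\big|=\big|\mathcal E[u_i^2f_2]\big|\le\tfrac12\mathcal E[u_i^4+f_2^2].$$
Thus $u_it\in\mathcal D$ if and only if $u_ix,u_iy\in\mathcal D$, and one of these two conditions is already known for each $i$. This proves $\mathcal I\subseteq\mathcal D$. Consequently, for some $c_0=c_0(\zeta^0,\kappa)>0$,
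$$\mathcal E[F^0]\ge c_0\sum_i\mathcal E[q_i^2]\quad\text{for every positive }\mathcal E. \tag{7}$$

*Step 2: perturbation.* Put $\eta=\|F-F^0\|$. Constants below depend only on $\zeta^0$ and $\kappa$.

On the slice $t=1$, the differentials of the $q_i$ at $\zeta^0$ span the dual space. Applying (7) to point evaluations therefore bounds the Hessian of $F^0(1,\cdot)$ at $\zeta^0$ below by a positive multiple of the identity. The coefficients of $F^0$ are bounded, and its gradient vanishes at $\zeta^0$. For small $\eta$, the inverse function theorem gives a critical point $\zeta^\star$ of $F(1,\cdot)$, with value $m$, such that
$$\|\zeta^\star-\zeta^0\|+|m|\le C\eta .$$
By Euler's identity, the form $F-mt^4$ vanishes with its full gradient at $(1,\zeta^\star)$. By invariance, it does so on all of $[\zeta^\star]$.

Let $U$ be the linear map that fixes the $\mathbf e_i$ in (5) and sends $(a^0,0)$, $(0,b^0)$, $(0,Jb^0)$ to $(a^\star,0)$, $(0,b^\star)$, $(0,Jb^\star)$. It is also well defined for $Q=0$, where $J$ is the identity. The map $U$ preserves $t$, sends $[\zeta^0]$ onto $[\zeta^\star]$, and satisfies $\|U-\mathbf I\|\le C\eta$.

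The form $F\circ U-mt^4-F^0$ has norm at most $C\eta$ and vanishes with its gradient on $[\zeta^0]$. By Lemma 4(ii) and a fixed linear choice of representation, it equals $\sum\Delta_{ik}q_iq_k$ with $\|\Delta\|\le C\eta$. For every feasible $\mathcal E$, (7) now gives
$$\mathcal E[F\circ U]-m\ge(c_0-C\eta)\sum_i\mathcal E[q_i^2].$$
Evaluations at $[\zeta^0]$ attain the value $m$. If $C\eta<c_0$, Lemma 4(i) shows that their convex combinations are the only minimizers. Undoing the invertible change of variables $U$ proves tightness at $\zeta^\star$.

The last assertion follows by taking $F^0=F_h$, since $\|F_{\tilde h}-F_h\|=O(\|\tilde h-h\|)$. ∎

## Appendix E: Proof of Theorem 3

Constants in this proof depend only on $\zeta^0$ and $\sigma$. Since $T>2P+2Q$, the Gram matrix of the basis $\lambda^i\cos k\omega$ of $\mathcal P$ is the Kronecker product of the assumed moment matrix with $\operatorname{diag}(1,\frac12,\dots,\frac12)$. Its eigenvalues lie in $[\sigma/2,C]$. In particular, $\mathcal P$ has an orthonormal basis $(p_k)$ bounded by $C$ on the grid.

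For $p\in\mathcal P$, we have $\langle\Pi(p/\alpha),p\rangle=\langle p/\alpha,p\rangle$, and hence
$$\frac{\|p\|_{\rm g}}{\max_{\rm grid}\alpha}\le\|\Pi(p/\alpha)\|_{\rm g}\le\frac{\|p\|_{\rm g}}{\sigma}.$$
Thus $F^0=F_h^\Pi=\|\Pi(\phi/\alpha)\|^2_{\rm g}$ satisfies the hypothesis of Theorem 2 with $\kappa\le C$.

The joint Fourier coefficients of a realization are independent Gaussian variables, apart from the conjugate pairs $(\lambda_n,\pm\omega_\tau)$. So for any real grid function $f$,
$$E\big[\langle\tilde h-h,f\rangle^2\big]\le\frac{2\max_{\rm grid}|hf|^2}{NTL}.$$
Now $F^\Pi_{\tilde h}=\sum_k\langle p_k,S(b)-\tilde hS(a)\rangle^2$. Each coefficient of the quadratic forms being squared has bounded mean, and differs from it by $\langle\tilde h-h,f\rangle$ for some $|f|\le C$. The number of these coefficients depends only on the orders.

By Markov's inequality, if $NTL\delta\ge1$, then $\|F^\Pi_{\tilde h}-F^\Pi_h\|\le C/\sqrt{NTL\delta}$ with probability at least $1-\delta$. For large $NTL\delta$, Theorem 2 gives tightness and the parameter bound. Since $\alpha\ge\sigma$ on the grid, $h_\zeta$ is Lipschitz in $\zeta$ near $\zeta^0$, uniformly over the grid. This gives the JPSD bound. ∎

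## Appendix F: Proof of Theorem 4

The psd rank of a nonnegative matrix is the least $r$ for which its entries can be written as $\operatorname{tr}(\mathbf X_i\mathbf Y_k)$ with positive semidefinite $r\times r$ factors. We use three published facts.

- The least size of a semidefinite lift of a polytope equals the psd rank of its facet-vertex slack matrix [18].
- The matrices of a given shape with psd rank at most $r$ form a closed set [19].
- Every semidefinite lift of the cut polytope $\mathcal C_0=\operatorname{conv}\{ss^\intercal:s\in\{\pm1\}^n\}$ has size $2^{\Omega(n^{2/13})}$ [17].

Let $Q=2n$, and fix distinct $\theta_1,\dots,\theta_n\in(0,\pi)$. For $\eta>0$ and $s\in\{\pm1\}^n$, define
$$b_s(z)=\prod_{i=1}^n\big(e^{-\eta s_i}-2z\cos\theta_i+e^{\eta s_i}z^2\big).$$
Each factor is irreducible, and changing the sign of $s_i$ reverses it. By unique factorization, the exact fits to $b^0=b_{(1,\dots,1)}$ are the polynomials $\pm b_s$.

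At $z_i=e^{j\theta_i}$, the $i$th factor equals $\eta s_i(z_i^2-1)+O(\eta^2)$. The other factors have nonzero limits as $\eta\to0$. Hence $b_s(z_i)=\eta k_is_i+O(\eta^2)$, with $k_i\neq0$ independent of $s$. The real linear map with components $\ell_i(b)=\operatorname{Re}\big(b(z_i)/(\eta k_i)\big)$ therefore satisfies $\ell(b_s)\to s$.

Suppose that the convex hull in the theorem has a lift of size at most $r$ along a sequence $\eta\to0$. Then so does its linear image $\mathcal C_\eta=\operatorname{conv}\{\ell(b_s)\ell(b_s)^\intercal\}$. Let $f_k\ge0$ be the facet inequalities of $\mathcal C_0$, and choose $\varepsilon_\eta\to0$ so that $f_k+\varepsilon_\eta\ge0$ on $\mathcal C_\eta$.

The matrix with entries $f_k(\ell(b_s)\ell(b_s)^\intercal)+\varepsilon_\eta$ is obtained from the slack matrix of $\mathcal C_\eta$ by nonnegative combinations of rows and columns. Its psd rank is thus at most $r$. It converges to the slack matrix of $\mathcal C_0$, with repeated columns. By closedness, $\mathcal C_0$ has a lift of size at most $r$, so $r\ge2^{\Omega(n^{2/13})}$. Any sufficiently small $\eta$ therefore gives the required $b^0$. ∎
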